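\documentclass[10pt,a4paper]{article}

\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openquestion}{Open question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Concentration of empirical barycenters characterizes non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metric spaces with non-positive curvature in Alexandrov's sense, barycenters (or Fr\'echet means) behave at least as well as linear averages. The barycenter of $n$ points is $(1/n)$-Lipschitz in each of them, which yields sub-Gaussian concentration, and the empirical barycenter has mean squared error at most $\sigma^2/n$. In this work, we prove the converses, with no assumption of smoothness, local compactness or finite dimension. The first property, for a single $n\geq 3$, forces non-positive curvature. So does the second one, for a single $n\geq 2$. Moreover, in any other geodesic space, there are three points on which no estimator attains the risk $\sigma^2/n$, even asymptotically. We also determine the spaces in which the Lipschitz property holds up to a constant: they are exactly those that satisfy a variance inequality and a quadruple inequality.
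\end{abstract}

\section{Introduction}

Shapes, covariance matrices, trees and probability measures are examples of data that cannot be averaged linearly without losing their geometry. For such data, barycenters replace averages, and one would like them to come with the usual statistical guarantees. Many of these guarantees are now available, and the sharpest ones all assume that the underlying space is non-positively curved. In this work, we ask whether this assumption is a convenience of the proofs, or whether it can be deduced from the guarantees themselves.

Throughout, $(M,d)$ is a complete geodesic space with more than one point. Geodesics are minimizing and are parametrized on $[0,1]$ with constant speed. The space is non-positively curved (NPC, or $\CAT(0)$) if for all $x,y\in M$, there is $m\in M$ such that
\begin{equation}\label{eq:NPC}
d(z,m)^2\leq \frac12 d(z,x)^2+\frac12 d(z,y)^2-\frac14 d(x,y)^2,\quad\forall z\in M.
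\end{equation}
It is a Busemann space if $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for all geodesics $\gamma,\gamma'$. This second class is larger, since it contains all strictly convex Banach spaces.

For a finitely supported probability measure $\mu$, let $F_\mu(z)=\int d(x,z)^2\diff\mu(x)$. The variance of $\mu$ is $\sigma^2(\mu)=\inf F_\mu$, and a barycenter of $\mu$ is a minimizer of $F_\mu$. \emph{We always assume that every finitely supported $\mu$ has a barycenter}, as is the case in proper spaces, reflexive Banach spaces and NPC spaces. We do not assume uniqueness. We fix one barycenter $b(\mu)$ for each $\mu$, and our results hold for every such choice. Let $B_n(x_1,\ldots,x_n)=b(n^{-1}\sum_i\delta_{x_i})$. The empirical barycenter of i.i.d.\ random variables $X_1,\ldots,X_n$ with distribution $\mu$ is $\hat b_n=B_n(X_1,\ldots,X_n)$.

Brunel and Serres \cite{BS23} derive Hoeffding and Bernstein inequalities in NPC spaces from two facts. The first one controls the fluctuations of $\hat b_n$:
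\begin{equation}\label{eq:Lip}
d\big(B_n(x_1,\ldots,x_n),B_n(y_1,\ldots,y_n)\big)\leq\frac1n\sum_{i=1}^n d(x_i,y_i).
\end{equation}
The second one controls its average error:
\begin{equation}\label{eq:rate}
\E\big[d(\hat b_n,b(\mu))^2\big]\leq\frac{\sigma^2(\mu)}{n}.
\end{equation}
It is stated in \cite[Remark 3.2]{BS23} that \eqref{eq:Lip} extends to Busemann spaces, which suggests that the theory has a wider range. We show that neither fact extends to any space that is not NPC. More precisely:
\begin{itemize}
\item If \eqref{eq:Lip} holds for one $n\geq3$, then $M$ is NPC. The same is true of the sub-Gaussian bound of \cite[Theorem 3.3]{BS23} (Theorem~\ref{thm:lip}).
\item If \eqref{eq:rate} holds for one $n\geq2$ and all $\mu$ with at most three atoms, then $M$ is NPC (Theorem~\ref{thm:emp}).
\item Changing the estimator does not help. If $M$ is not NPC, then it contains three points on which, for all large $n$, every estimator misses \eqref{eq:rate} by a fixed factor (Theorem~\ref{thm:minimax}).
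\item Inequality \eqref{eq:Lip} holds up to a factor independent of $n$ if and only if $M$ satisfies a variance inequality and a quadruple inequality (Theorem~\ref{thm:const}).
\end{itemize}

The direct implications are known. In NPC spaces, \eqref{eq:Lip} follows from \cite[Theorem 6.3]{Sturm}. Sturm \cite[Theorem 4.7]{Sturm} proved \eqref{eq:rate} for the inductive barycenter, which moves a fraction $1/k$ of the way towards $X_k$ at step $k$. For $\hat b_n$, it was obtained under a lower curvature bound in \cite{LPRS}, up to a constant in \cite{Escande,BS25}, and in full generality by Boukhateb, Brunel and Stromme \cite[Theorem 5.1]{BBS}. Variance and quadruple inequalities serve as sufficient conditions for the stability of barycenters in \cite{Sch19,Escande,BBS,Sch26}.

In the other direction, the results that we know of rely on a smooth or a linear structure. On manifolds, the failure of \eqref{eq:rate} is studied under the name of finite sample smeariness. It has been established on circles, tori and spheres \cite{HEH,EHH,Pal}, and it is visible in Pennec's curvature expansion for concentrated distributions \cite{Pennec}. Our test distributions in Section~\ref{sec:emp}, with one heavy and two light atoms, are of the kind used on manifolds in \cite[Theorem 8]{TEH}. Among normed spaces, inner products can be detected from the location of barycenters, see \cite{Durier}. For general geodesic spaces, the known characterizations of non-positive curvature are inequalities between distances: variance inequalities \cite[Theorem 4.9]{Sturm}, the quadruple inequality \cite{BN}, or Ptolemy's inequality in a Busemann space \cite{FLS}. To our knowledge, no converse to \eqref{eq:Lip} or \eqref{eq:rate} has been proved in this generality. The main obstacles are that there is no Hessian to compute and that geodesics need not be extendable.

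Section~\ref{sec:tools} collects the geometric tools. Section~\ref{sec:lip} treats the Lipschitz and sub-Gaussian properties, and Section~\ref{sec:rate} treats the mean squared error. In Section~\ref{sec:beyond}, we allow a constant in \eqref{eq:Lip} and we work out the case of Banach spaces.

We equip $M^n$ with the metric $\sum_i d(x_i,y_i)$. We often use the following consequence of the triangle inequality: the barycenters of $(1-s)\delta_x+s\delta_y$ are the points $\gamma(s)$, where $\gamma$ is a geodesic from $x$ to $y$, and the variance is $s(1-s)d(x,y)^2$.

\section{Slopes and metric differentials}\label{sec:tools}

\subsection{Barycenters of three points}

The following notation is used whenever two points $x,y\in M$ are given:
$$\ell=d(x,y),\qquad \nu=\tfrac12(\delta_x+\delta_y),\qquad G=F_\nu-\ell^2/4.$$
The function $G$ is non-negative and its zeros are the midpoints of $x$ and $y$. Condition \eqref{eq:NPC} reads $d(\cdot,m)^2\leq G$. For $\lambda\geq0$ and $z\in M$, let
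$$G_\lambda(z)=\min_{w\in M}\big\{G(w)+\lambda d(w,z)^2\big\},\qquad P_\lambda(z)=b\Big(\frac{\nu+\lambda\delta_z}{1+\lambda}\Big).$$
The minimum is attained at $P_\lambda(z)$, and $P_{n/2-1}(z)=B_n(x,y,z,\ldots,z)$. We have $0\leq G_\lambda\leq G$. In particular $\lambda d(z,P_\lambda(z))^2\leq G(z)$, so $G_\lambda$ is locally Lipschitz.

We will need the envelope formula. If $f,h:M\to\R$ and $U(s)=\min_M(f+sh)$ is attained at $w_s$ for all $s\in[s_0,s_1]$, then
\begin{equation}\label{eq:env}
U(s_1)-U(s_0)=\int_{s_0}^{s_1}h(w_s)\diff s.
\end{equation}
Indeed, $(s'-s)h(w_{s'})\leq U(s')-U(s)\leq(s'-s)h(w_s)$ for $s<s'$. Hence, the integrand is monotone and the left hand side lies between its lower and upper Riemann sums.

Our first lemma is a three-point relative of \cite[Theorem 4.9]{Sturm}.

\begin{lemma}\label{lem:crit}
Assume that midpoints are unique and that, for some $\lambda>0$, we have $G_\lambda\leq\frac{\lambda}{1+\lambda}G$ for all $x,y\in M$. Then $M$ is NPC.
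\end{lemma}

\begin{proof}
Let $z_0=z$ and $z_{k+1}=P_\lambda(z_k)$. By the Cauchy--Schwarz inequality,
$$\Big(\sqrt{G(z_{k+1})}+d(z_k,z_{k+1})\Big)^2\leq(1+1/\lambda)\,G_\lambda(z_k)\leq G(z_k).$$
Hence $\sum_k d(z_k,z_{k+1})\leq\sqrt{G(z)}$, and $z_k$ converges to a point $m$ with $d(z,m)^2\leq G(z)$. Since $G(z_{k+1})\leq\frac{\lambda}{1+\lambda}G(z_k)$, we have $G(m)=0$. So $m$ is the midpoint of $x$ and $y$, and it does not depend on $z$.
\end{proof}

The slope of a function $f$ at $z$ is $|\partial f|(z)=\limsup_{z'\to z}(f(z)-f(z'))_+/d(z,z')$. The next lemma is a comparison principle of the type studied in \cite{DS}, in a form that needs no compactness.

\begin{lemma}\label{lem:slope}
Let $f,g:M\to[0,\infty)$ be locally Lipschitz, with $|\partial g|\leq|\partial f|$. Assume that $g(z_k)\to0$ whenever $f(z_k)$ is bounded and $|\partial f|(z_k)\to0$. Then $g\leq f$.
\end{lemma}

\begin{proof}
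Otherwise, there are $z_0\in M$ and $\kappa\in(0,1)$ with $a:=\kappa g(z_0)-f(z_0)>0$. The set $S=\{\kappa g-f\geq a\}$ is closed. By Ekeland's principle \cite{Ekeland}, for each $k\geq1$ there is $z_k\in S$ with $f(z_k)\leq f(z_0)$ and $f(z_k)-f(z)\leq d(z,z_k)/k$ for all $z\in S$. Suppose that $|\partial f|(z_k)>1/k$. Along a sequence $z\to z_k$ that realizes this slope, $f(z_k)-f(z)$ eventually exceeds both $\kappa(g(z_k)-g(z))$ and $d(z,z_k)/k$. The first fact gives $z\in S$, and the second one is then a contradiction. Thus $|\partial f|(z_k)\leq1/k$. Since $g(z_k)\geq a$, this contradicts the assumption.
\end{proof}

\subsection{Spaces with Euclidean differentials}

Let $f$ be a locally Lipschitz map from an open subset of $\R^2$ to $M$. A seminorm $N_p$ on $\R^2$ is the metric differential of $f$ at $p$ if
\begin{equation}\label{eq:md}
d(f(q),f(q'))=N_p(q-q')+o(|q-p|+|q'-p|)\quad\text{as } q,q'\to p.
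\end{equation}
By Kirchheim's theorem \cite[Theorem 2]{Kirchheim}, $N_p$ exists for almost every $p$. The following notion is essentially property (ET) of \cite{LW}.

\begin{definition}
We say that $M$ has Euclidean differentials if $N_p^2$ is a quadratic form for all such $f$ and all $p$ at which $N_p$ exists.
\end{definition}

Segments can always be extended in the domain of $f$. The next proof uses this as a substitute for extending geodesics in $M$.

\begin{lemma}\label{lem:ET}
Assume that for all $x,y\in M$ there is $m\in M$ such that
\begin{equation}\label{eq:H}
G_\lambda(z)\geq\frac{\lambda}{1+\lambda}d(z,m)^2-C\lambda^{3/2}\ell\, d(z,m),\quad\forall z\in M,
\end{equation}
either with $C=0$ and one fixed $\lambda>0$, or with one fixed $C$ and all $\lambda>0$. Then $m$ is the unique midpoint of $x$ and $y$, and $M$ has Euclidean differentials.
\end{lemma}

\begin{proof}
Let $\theta=C\sqrt\lambda(1+\lambda)$, which is either zero or arbitrarily small. If $z$ is a midpoint, then $G_\lambda(z)=0$, so $d(z,m)\leq\theta\ell$ and $z=m$.

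Let $N=N_p$ be a metric differential of a map $f$, and let $u,v\in\R^2$. Take $x=f(p+\varepsilon u)$ and $y=f(p-\varepsilon u)$, with midpoint $m_\varepsilon$, and let $\varepsilon\downarrow0$. By \eqref{eq:md}, $\ell/\varepsilon\to2N(u)$, $d(f(p),m_\varepsilon)=O(\varepsilon)$ and $G(f(p))=o(\varepsilon^2)$. Since $G_\lambda\leq G$, \eqref{eq:H} at $z=f(p)$ gives $\limsup d(f(p),m_\varepsilon)/\varepsilon\leq2\theta N(u)$. Hence $d(f(p),m_\varepsilon)=o(\varepsilon)$.

Now take $w=f(p+\varepsilon v)$ and $z=f(p+\varepsilon(1+1/\lambda)v)$. Bound $G_\lambda(z)$ by $G(w)+\lambda d(w,z)^2$ in \eqref{eq:H} and divide by $\varepsilon^2$. In the limit,
$$\tfrac12N(u+v)^2+\tfrac12N(u-v)^2-N(u)^2+\tfrac1\lambda N(v)^2\geq\big(1+\tfrac1\lambda\big)N(v)^2-2\theta N(u)N(v).$$
Therefore $N(u+v)^2+N(u-v)^2\geq2N(u)^2+2N(v)^2$. Replacing $(u,v)$ with $(u+v,u-v)$ gives the reverse inequality, so $N$ satisfies the parallelogram identity.
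\end{proof}

It is observed in \cite{Kell} that a Busemann space whose tangent cones are all $\CAT(0)$ is itself $\CAT(0)$. We need a version that only involves metric differentials.

\begin{lemma}\label{lem:bus}
A Busemann space with Euclidean differentials is NPC.
\end{lemma}

\begin{proof}
Geodesics are unique, and we denote them by $\gamma_{x,y}$. Given $x,y,z$, let $f(s,t)=\gamma_{z,\gamma_{x,y}(s)}(t)$ and $q(s)=d(z,\gamma_{x,y}(s))^2$. The Busemann property gives $d(f(s,t),f(s',t))\leq t\ell|s-s'|$, so $f$ is Lipschitz on $[0,1]^2$.

Consider an interior point $(s,t)$ at which $q'(s)$ and the metric differential $N$ exist. Then $N(1,0)\leq t\ell$ and $N(0,1)^2=q$, so we can write $N(a,a')^2=N(1,0)^2a^2+\omega aa'+qa'^2$. The function $d(z,\cdot)$ is $1$-Lipschitz and $d(z,f(s,t))=t\sqrt{q(s)}$. If $q>0$, this implies
$$\Big(\sqrt q+\frac{tq'}{2\sqrt q}\,a\Big)^2\leq N(a,1)^2,\quad\forall a\in\R.$$
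Equality holds at $a=0$, so the derivatives at $a=0$ agree, that is, $\omega=tq'$. If $q=0$, both $\omega$ and $q'$ vanish. Hence, at almost every $(s,t)$,
\begin{equation}\label{eq:gauss}
N(1,a')^2\leq t^2\ell^2+tq'a'+qa'^2,\quad\forall a'\in\R.
\end{equation}

Let $\phi(s)=\min(s,1-s)$ and $\tau=1-\eta\phi$. By Fubini's theorem, for almost every $\eta\in(0,1)$, \eqref{eq:gauss} holds at $(s,\tau(s))$ for almost every $s$. The Lipschitz curve $s\mapsto f(s,\tau(s))$ joins $x$ to $y$, and its speed is then $N(1,\tau'(s))$ almost everywhere. Therefore,
$$\ell^2\leq\int_0^1\big(\tau^2\ell^2+\tau\tau'q'+q\tau'^2\big)\diff s=\ell^2-\eta\int_0^1\big(2\phi\ell^2+\phi'q'\big)\diff s+O(\eta^2).$$
The last integral must be non-positive. It equals $\ell^2/2+2q(1/2)-q(0)-q(1)$, which gives \eqref{eq:NPC}.
\end{proof}

\section{Sub-Gaussian concentration characterizes NPC spaces}\label{sec:lip}

\subsection{Sub-Gaussian random variables and the Lipschitz property}

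As in \cite{BS23}, a random variable $X$ in $M$ is $K^2$-sub-Gaussian if $\E[e^{\theta(f(X)-\E f(X))}]\leq e^{\theta^2K^2/2}$ for all $\theta\geq0$ and all $1$-Lipschitz $f:M\to\R$. With this definition, concentration of barycenters is equivalent to their Lipschitz property.

\begin{lemma}\label{lem:subg}
Let $n\geq1$ and $L>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $B_n$ is $(L/n)$-Lipschitz.
\item If $X_1,\ldots,X_n$ are independent, take finitely many values, and $X_i$ is $K_i^2$-sub-Gaussian for each $i$, then $B_n(X_1,\ldots,X_n)$ is $L^2n^{-2}(K_1^2+\ldots+K_n^2)$-sub-Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Propositions 2.5 and 2.6]{BS23}, $(X_1,\ldots,X_n)$ is $(\sum_iK_i^2)$-sub-Gaussian in $M^n$, and an $a$-Lipschitz map multiplies this constant by at most $a^2$. So (i) implies (ii). Conversely, if $X$ is uniform on $\{x,x'\}$, the supremum over $f$ of the above expectation is $\cosh(\theta d(x,x')/2)$. Thus $X$ is $K^2$-sub-Gaussian if and only if $K\geq d(x,x')/2$. Take $X_i$ of this form and the other variables constant. Then $B_n(X_1,\ldots,X_n)$ is also of this form, and (ii) says that $B_n$ is $(L/n)$-Lipschitz in its $i$-th variable.
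\end{proof}

\subsection{A converse to the concentration of barycenters}

We can now prove the first main result.

\begin{theorem}\label{thm:lip}
Fix $n\geq3$. Then $M$ is NPC if and only if the equivalent conditions of Lemma~\ref{lem:subg} hold with $L=1$.
\end{theorem}

\begin{proof}
NPC spaces satisfy \eqref{eq:Lip} by \cite[Proposition 3.1]{BS23}. Conversely, assume \eqref{eq:Lip}, fix $x,y$ and let $\lambda=n/2-1>0$. The map $P_\lambda$ is a contraction with ratio $\frac{n-2}{n}=\frac{\lambda}{1+\lambda}$. It therefore has a fixed point $m$, and $d(z,P_\lambda(z))\geq d(z,m)/(1+\lambda)$ for all $z$. Moving $z$ along a geodesic towards $P_\lambda(z)$, while keeping $w=P_\lambda(z)$ in the definition of $G_\lambda$, shows that
$$|\partial G_\lambda|(z)\geq2\lambda\, d(z,P_\lambda(z))\geq\frac{2\lambda}{1+\lambda}d(z,m).$$
So Lemma~\ref{lem:slope} applies to $f=G_\lambda$ and $g=\frac{\lambda}{1+\lambda}d(\cdot,m)^2$, and it gives \eqref{eq:H} with $C=0$. By Lemma~\ref{lem:ET}, $M$ has Euclidean differentials and unique midpoints, hence unique geodesics.

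It follows that $B_n(\gamma(s),\ldots,\gamma(s),\gamma(t))=\gamma(\frac{n-1}{n}s+\frac1nt)$ for every geodesic $\gamma$. Given two geodesics, \eqref{eq:Lip} then shows that $h(t)=d(\gamma(t),\gamma'(t))$ satisfies $h(\frac{n-1}{n}s+\frac1nt)\leq\frac{n-1}{n}h(s)+\frac1nh(t)$ for all $s,t\in[0,1]$. Since $h$ is continuous, it is convex. Thus $M$ is a Busemann space, and Lemma~\ref{lem:bus} concludes the proof.
\end{proof}

\begin{remark}
The condition $n\geq3$ is optimal, because \eqref{eq:Lip} holds for $n=2$ in every Busemann space. In such spaces, an immediate induction shows that the inductive barycenter is $(1/n)$-Lipschitz for all $n$, and there are also symmetric means with this property \cite{Navas}. So \cite[Remark 3.2]{BS23} is correct for inductive barycenters. For $B_n$ with $n\geq3$, it fails in every Busemann space that is not NPC.
\end{remark}

\section{The Euclidean risk bound characterizes NPC spaces}\label{sec:rate}

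\subsection{Empirical barycenters with a fixed sample size}\label{sec:emp}

The proof of Lemma~\ref{lem:subg} uses variables that are not identically distributed. The next result only involves i.i.d.\ samples.

\begin{theorem}\label{thm:emp}
Fix $n\geq2$. Then $M$ is NPC if and only if \eqref{eq:rate} holds for all $\mu$ with at most three atoms.
\end{theorem}

For $n=2$, the inductive and the empirical barycenters are both midpoints, so this is also a converse to Sturm's inequality \cite[Theorem 4.7]{Sturm}. Neither number in the statement can be lowered: \eqref{eq:rate} is an equality when $n=1$, and also when $\mu$ has two atoms and geodesics are unique.

In NPC spaces, \eqref{eq:rate} holds for all $n$ and all $\mu$ with two moments, by \cite[Theorem 5.1]{BBS}. In the three lemmas below, we assume \eqref{eq:rate} for one $n\geq2$ and all $\mu$ with at most three atoms.

\begin{lemma}\label{lem:unique}
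Geodesics, and hence midpoints, are unique.
\end{lemma}

\begin{proof}
Let $\mu=\frac{n-1}{n}\delta_x+\frac1n\delta_y$ and $w=\gamma(1/n)$, where $\gamma$ is any geodesic from $x$ to $y$. For $t>0$, $w$ is the only barycenter of $(1-t)\mu+t\delta_w$. Applying \eqref{eq:rate} to this measure and letting $t\to0$ gives $\E[d(\hat b_n,w)^2]\leq\sigma^2(\mu)/n$ for samples from $\mu$. If $J$ sample points are equal to $y$, then $d(x,\hat b_n)=J\ell/n$, so $d(\hat b_n,w)\geq|J-1|\ell/n$. This lower bound has second moment exactly $\sigma^2(\mu)/n$, so it is almost surely an equality. For $J=1$, we get $w=b(\mu)$.

Thus, any two geodesics with the same endpoints agree at time $1/n$. If they were distinct, their restrictions to a maximal interval on which they differ would contradict this.
\end{proof}

For $x,y,z\in M$, we write
$$r_x=d(z,x),\qquad r_y=d(z,y),\qquad H=\tfrac12(r_x^2+r_y^2),\qquad \rho(z)=d\big(z,B_n(x,y,z,\ldots,z)\big).$$
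We test \eqref{eq:rate} on the measures $\mu_t=(1-t)\delta_z+t\nu$. If some of the three points coincide, sample points are counted according to their labels $x$, $y$, $z$. As $t\to0$, the two sides of \eqref{eq:rate} agree at order $t$ in every geodesic space. The geometry appears at order $t^2$.

\begin{lemma}\label{lem:second}
For all $z\in M$, $|\partial G|(z)\geq n\rho(z)$.
\end{lemma}

\begin{proof}
Let $b_t=b(\mu_t)$, $a_t=d(b_t,z)$ and $\Delta_t=G(z)-G(b_t)=H-F_\nu(b_t)$. From $F_{\mu_t}(b_t)\leq F_{\mu_t}(z)$, we get $(1-t)a_t^2\leq t\Delta_t\leq tH$. Since $G$ is locally Lipschitz, it follows that $a_t$ and $\Delta_t$ are $O(t)$. With $A_t=t\Delta_t-a_t^2$, we have
$$\sigma^2(\mu_t)=(1-t)a_t^2+t(H-\Delta_t)=tH-A_t+O(t^3).$$
We split $\E[d(\hat b_n,b_t)^2]$ according to the number $K$ of sample points drawn from $\nu$.
\begin{itemize}
\item If $K=0$, then $\hat b_n=z$. The contribution is $a_t^2+O(t^3)$.
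\item If $K=1$, let $Y$ be that point, $r=d(Y,z)$ and $r'=d(Y,b_t)$. Then $d(Y,\hat b_n)=(1-1/n)r$, so
$$d(\hat b_n,b_t)^2\geq\Big(\frac rn+r'-r\Big)^2\geq\frac{r^2}{n^2}+\frac{r'^2-r^2}{n}.$$
The right hand side has mean $H/n^2-\Delta_t/n$, and $P(K=1)=nt(1-t)^{n-1}$. The contribution is at least $\frac{tH}{n}-\frac{n-1}{n}t^2H-t\Delta_t+O(t^3)$.
\item If $K=2$, then $d(\hat b_n,z)$ equals $2r_x/n$, $2r_y/n$ or $\rho(z)$, with conditional probabilities $1/4$, $1/4$ and $1/2$. Since $a_t=O(t)$, the contribution is $\frac{n-1}{n}t^2H+\frac{n(n-1)}{4}t^2\rho(z)^2+O(t^3)$.
\end{itemize}
Hence, \eqref{eq:rate} implies
$$\frac{tH}{n}-A_t+\frac{n(n-1)}{4}t^2\rho(z)^2\leq\frac{tH-A_t}{n}+O(t^3),$$
that is, $t\Delta_t\geq a_t^2+\frac14n^2t^2\rho(z)^2+O(t^3)$. We may assume that $\rho(z)>0$. For small $t$, we then have $\Delta_t>0$, so $b_t\neq z$. The inequality of arithmetic and geometric means gives $\Delta_t\geq(n\rho(z)+O(t))\,a_t$. Since $b_t\to z$, the lemma follows.
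\end{proof}

This bound on the slope is useless where $\rho$ is small. The next lemma shows that $G$ is small there too.

\begin{lemma}\label{lem:nolocal}
Fix $x,y$. If $(z_k)$ is bounded and $\rho(z_k)\to0$, then $G(z_k)\to0$.
\end{lemma}

\begin{proof}
Fix $z$, and assume by symmetry that $r_x\geq r_y$. Sample from $\mu_{2/n}$, and let $I$ and $J$ be the numbers of copies of $x$ and $y$. The barycenter of $\mu_{2/n}$ is at distance $\rho(z)$ from $z$ and its variance is at most $2H/n$. By \eqref{eq:rate} and Minkowski's inequality,
$$n^2\,\E[d(\hat b_n,z)^2]\leq\big(\sqrt{2H}+n\rho(z)\big)^2.$$

Moving $\hat b_n$ towards $x$ cannot decrease the sum of the squared distances to the sample. Hence,
$$I\,d(\hat b_n,x)\leq J\,d(\hat b_n,y)+(n-I-J)\,d(\hat b_n,z).$$
By the triangle inequality, $n\,d(\hat b_n,z)\geq Ir_x-Jr_y$. Exchanging $x$ and $y$, we get $n\,d(\hat b_n,z)\geq|Ir_x-Jr_y|$, and this lower bound has second moment $2H+\frac{n-1}{n}(r_x-r_y)^2$. On the event $(I,J)=(n-1,1)$, which has probability $n^{1-n}$, we have $d(\hat b_n,x)=\ell/n$ and the better bound
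$$n\,d(\hat b_n,z)\geq nr_x-\ell=|Ir_x-Jr_y|+(r_x+r_y-\ell).$$
Altogether,
$$\frac{n-1}{n}(r_x-r_y)^2+n^{1-n}(r_x+r_y-\ell)^2\leq2n\sqrt{2H}\rho(z)+n^2\rho(z)^2.$$
Along $(z_k)$, both $r_x$ and $r_y$ therefore tend to $\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
Fix $x,y$. If $n=2$, then $\rho=d(\cdot,m)$ with $m=b(\nu)$. By Lemma~\ref{lem:second}, we can apply Lemma~\ref{lem:slope} to $f=G$ and $g=d(\cdot,m)^2$, which gives \eqref{eq:NPC}.

Let $n\geq3$ and $\lambda=n/2-1$, so that $\rho(z)=d(z,P_\lambda(z))$. Since $P_\lambda$ is not known to be continuous, we work with an arbitrary $\lambda'>\lambda$. Let $w=P_\lambda(z)$ and $w'=P_{\lambda'}(z')$, where $z'\to z$. The point $w'$ stays bounded, and minimality gives
$$G(w')+\lambda'd(w',z)^2\leq G(w)+\lambda'\rho(z)^2+o(1),\qquad G(w)+\lambda\rho(z)^2\leq G(w')+\lambda d(w',z)^2.$$
Adding these inequalities yields $d(w',z)\leq\rho(z)+o(1)$. Moreover,
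$$G_{\lambda'}(z)-G_{\lambda'}(z')\leq\lambda'\big(d(w',z)^2-d(w',z')^2\big)\leq2\lambda'd(w',z)\,d(z,z').$$
Thus $g=\frac{n}{2\lambda'}G_{\lambda'}$ satisfies $|\partial g|\leq n\rho\leq|\partial G|$, by Lemma~\ref{lem:second}.

If $G(z_k)$ is bounded and $|\partial G|(z_k)\to0$, then $(z_k)$ is bounded and $\rho(z_k)\to0$. By Lemma~\ref{lem:nolocal}, $g(z_k)\leq\frac{n}{2\lambda'}G(z_k)\to0$. So Lemma~\ref{lem:slope} applies, and $G_\lambda\leq G_{\lambda'}\leq\frac{2\lambda'}{n}G$. Letting $\lambda'\downarrow\lambda$ gives $G_\lambda\leq\frac{\lambda}{1+\lambda}G$. We conclude by Lemmas~\ref{lem:unique} and~\ref{lem:crit}.
\end{proof}

\subsection{A lower bound for arbitrary estimators}

Theorem~\ref{thm:emp} leaves open the possibility that, outside NPC spaces, the empirical barycenter is simply the wrong estimator. We now rule this out for large samples, even for estimators that know the support of $\mu$.

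\begin{theorem}\label{thm:minimax}
Assume that $M$ is not NPC. Then there exist $x_1,x_2,x_3\in M$ and $\eta>0$ with the following property. For all large enough $n$ and all maps $T_n:M^n\to M$, some probability measure $\mu$ on $\{x_1,x_2,x_3\}$ satisfies
$$\E\big[d(T_n(X_1,\ldots,X_n),b(\mu))^2\big]>(1+\eta)\frac{\sigma^2(\mu)}{n},$$
where $X_1,\ldots,X_n$ are i.i.d.\ with distribution $\mu$.
\end{theorem}

Together with Sturm's inequality, this shows that the NPC spaces are exactly those in which barycenters can be estimated with risk at most $(1+o(1))\sigma^2(\mu)/n$, uniformly in $\mu$.

Let $\Sigma$ be the simplex of probability vectors $p=(p_1,p_2,p_3)$. We identify $\Sigma$ and its tangent plane with subsets of $\R^2$ through the first two coordinates. Given $x_1,x_2,x_3$, let $\beta(p)$ and $V(p)$ be the barycenter and the variance of $\sum_ip_i\delta_{x_i}$, and let $r_i(p)=d(x_i,\beta(p))$. The $r_i$ are bounded, so $V$ is Lipschitz by \eqref{eq:env}.

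We argue by contraposition. From now on, assume that for \emph{every} triple there are estimators $T_n$, indexed by an infinite set of integers, and numbers $\eta_n\to0$, such that
\begin{equation}\label{eq:hyp}
n\,\E_p\big[d(T_n,\beta(p))^2\big]\leq(1+\eta_n)V(p),\quad\forall p\in\Sigma.
\end{equation}
Limits in $n$ are taken along that set. The first step adapts the classical arguments of H\'ajek and Le Cam (see \cite[Chapter 8]{vdV}) to this model.

\begin{lemma}\label{lem:info}
The map $\beta$ is continuous on $\Sigma$ and locally Lipschitz in its interior. For almost every $p$, its metric differential satisfies
$$\E[N_p(\xi)^2]\leq V(p),$$
where $\xi$ is a centered Gaussian vector with covariance $\mathrm{diag}(p)-pp^\top$.
\end{lemma}

\begin{proof}
Suppose that $|\sqrt p-\sqrt q|\leq n^{-1/2}$, where square roots are taken coordinatewise. The laws $P$ and $Q$ of the two samples have Hellinger affinity at least $(1-\frac1{2n})^n\geq\frac12$, so $\min(P,Q)$ has mass at least $1/8$. Integrating $d(\beta(p),\beta(q))^2\leq2d(T_n,\beta(p))^2+2d(T_n,\beta(q))^2$ against this measure gives $d(\beta(p),\beta(q))\leq Cn^{-1/2}$, with $C$ independent of $n,p,q$. For arbitrary $p,q$, cut the spherical arc from $\sqrt p$ to $\sqrt q$ into at most $2\sqrt n|\sqrt p-\sqrt q|+1$ such steps. Letting $n\to\infty$, we get $d(\beta(p),\beta(q))\leq2C|\sqrt p-\sqrt q|$. This proves the first claim.

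Let $U$ be an open disc whose closure lies in the interior of $\Sigma$. Let $\pi_q(k)$ be the multinomial probability of the vector of counts $k$. Given $k$, the law of $T_n$ does not depend on $q$. For each $k$, we substitute $q=q_+$ and $q=q_-$ in the integral below, where $q_\pm=k/n\pm h/\sqrt n$, and we average the two results. Since $\frac12d(T,u)^2+\frac12d(T,u')^2\geq\frac14d(u,u')^2$ for all $T,u,u'\in M$, we obtain
$$\int_Un\,\E_q\big[d(T_n,\beta(q))^2\big]\diff q\geq\sum_k\int_{\{h:\,q_+,q_-\in U\}}\min_\pm\pi_{q_\pm}(k)\ \frac14d(\beta(q_+),\beta(q_-))^2\diff h.$$
To each $p\in U$, associate the vector $k$ with $k_1=\lfloor np_1\rfloor$ and $k_2=\lfloor np_2\rfloor$. Each $k$ arises from a set of area at most $n^{-2}$. So the right hand side is at least
$$\int_U\int_{\{h:\,q_+,q_-\in U\}}n\min_\pm\pi_{q_\pm}(k)\ \frac n4d(\beta(q_+),\beta(q_-))^2\diff h\diff p.$$
Fix $p$ and $h$. By Stirling's formula, $n\pi_{q_\pm}(k)\to(2\pi)^{-1}(p_1p_2p_3)^{-1/2}\exp(-\frac12\sum_{i=1}^3h_i^2/p_i)$, which is the density of $\xi$. If $N_p$ exists, then $\frac n4d(\beta(q_+),\beta(q_-))^2\to N_p(h)^2$ by \eqref{eq:md}. Fatou's lemma and \eqref{eq:hyp} give $\int_U\E[N_p(\xi)^2]\diff p\leq\int_UV(p)\diff p$. Since $U$ is arbitrary, the lemma follows.
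\end{proof}

\begin{lemma}\label{lem:statET}
The space $M$ has unique midpoints and Euclidean differentials.
\end{lemma}

\begin{proof}
Take $(x_1,x_2,x_3)=(x,y,z)$, $m=b(\nu)$ and $R=d(z,m)$. Let $p(s,t)=((1-t)(1-s),(1-t)s,t)$. At this point, $\E[\xi\,|\,\xi_3]=\xi_3\,\partial_tp$ and $\E[\xi_3^2]=t(1-t)$. By Jensen's inequality and Lemma~\ref{lem:info}, $t(1-t)N_p(\partial_tp)^2\leq V(p)$ almost everywhere. Hence, for all $t<1$,
$$d\big(\beta(p(s,t)),\beta(p(s,0))\big)\leq\int_0^t\sqrt{\frac{V(p(s,\tau))}{\tau(1-\tau)}}\diff\tau.$$
This holds for almost every $s$, and then for $s=1/2$ by continuity. Using the point at time $\tau$ on a geodesic from $m$ to $z$ as a competitor,
$$V(p(1/2,\tau))\leq(1-\tau)(\ell/2+\tau R)^2+\tau(1-\tau)^2R^2\leq(1-\tau)(\ell/2+\sqrt\tau R)^2.$$
With $t=\lambda/(1+\lambda)$, we get $d(P_\lambda(z),m)\leq\ell\sqrt t+tR$. Thus $d(P_\lambda(z),z)\geq\frac{R}{1+\lambda}-\ell\sqrt\lambda$, and
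$$d(P_\lambda(z),z)^2\geq\frac{R^2}{(1+\lambda)^2}-2\ell R\sqrt\lambda.$$
Integrating in $\lambda$, by \eqref{eq:env}, gives \eqref{eq:H} with $C=4/3$ for all $\lambda>0$. We conclude by Lemma~\ref{lem:ET}.
\end{proof}

It remains to pass from this infinitesimal information to a global inequality. We do so by a maximum principle on the simplex.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Fix a triple. Let $v_i=e_i-p$, where $e_1,e_2,e_3$ are the vertices of $\Sigma$, so that $\sum_ip_iv_iv_i^\top=\mathrm{diag}(p)-pp^\top$. Consider the Wright--Fisher operator
$$\LL u=\sum_ip_i\nabla^2u(v_i,v_i)=\sum_ip_i\partial_{ii}u-\sum_{i,j}p_ip_j\partial_{ij}u,$$
where the second expression applies to functions of three variables. By Lemma~\ref{lem:statET}, $N_p^2$ is a quadratic form. So Lemma~\ref{lem:info} reads $\sum_ip_iN_p(v_i)^2\leq V(p)$.

By \eqref{eq:env}, the derivative of $V$ in a tangent direction $h$ is $\sum_jh_jr_j^2$. Hence, the gradient of $V$ is locally Lipschitz in the interior of $\Sigma$. Almost everywhere,
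$$\nabla^2V(v_i,v_i)=\partial_{v_i}(r_i^2)-\sum_jp_j\,\partial_{v_i}(r_j^2).$$
The last sum vanishes, because $q\mapsto\sum_jp_jr_j(q)^2$ is minimal at $q=p$. Also, $|\partial_{v_i}(r_i^2)|\leq2r_iN_p(v_i)$ and $\sum_ip_ir_i^2=V$. By the Cauchy--Schwarz inequality,
$$-\LL V\leq2\sum_ip_ir_iN_p(v_i)\leq2V\quad\text{almost everywhere.}$$

Let $V_0(p)=\sum_{i<j}p_ip_jd(x_i,x_j)^2$, which would be the variance in a Euclidean space. Then $\LL V_0=-2V_0$, and $V=V_0$ on the boundary of $\Sigma$. Thus $W=V-V_0$ satisfies
$$\LL W+2W\geq0\ \text{ almost everywhere},\qquad|W|\leq C\min_ip_i$$
for some constant $C$. We claim that $W\leq0$. Let $\psi=(p_1p_2p_3)^\alpha$ with $\alpha=2/5$. Since $\sum_i1/p_i\geq9$,
$$\LL\psi=\Big(\alpha(\alpha-1)\sum_i\frac1{p_i}-3\alpha(3\alpha-1)\Big)\psi\leq-6\alpha\psi,\qquad\text{so}\qquad\LL\psi+2\psi\leq-\tfrac25\psi.$$
Since $p_1p_2p_3\geq\frac13(\min_ip_i)^2$, the ratio $W/\psi$ tends to zero at the boundary.

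Suppose that $a=\sup W/\psi>0$. Choose a set $S=\{\min_ip_i\geq\delta\}$, $\delta>0$, that contains a maximizer and on whose boundary $W/\psi<a/2$. Let $W_\varepsilon$ be a standard mollification of $W$. The coefficients of $\LL$ are Lipschitz and $\nabla^2W$ is locally bounded, so $\LL W_\varepsilon+2W_\varepsilon\geq-O(\varepsilon)$ uniformly on $S$. On the other hand, for small $\varepsilon$, the maximum $a_\varepsilon$ of $W_\varepsilon/\psi$ over $S$ is attained at an interior point, and $a_\varepsilon\to a$. At that point, $W_\varepsilon-a_\varepsilon\psi$ has a local maximum equal to zero, so
$$\LL W_\varepsilon+2W_\varepsilon\leq a_\varepsilon(\LL\psi+2\psi)\leq-\tfrac25a_\varepsilon\min_S\psi.$$
This is a contradiction for small $\varepsilon$, and the claim is proved.

Finally, take the triple $(x,y,z)$ and $p=(\frac13,\frac13,\frac13)$. Then $V=\frac23G_{1/2}(z)+\ell^2/6$ and $V_0=\frac29G(z)+\ell^2/6$. Hence $G_{1/2}\leq\frac13G$, and $M$ is NPC by Lemmas~\ref{lem:statET} and~\ref{lem:crit}.
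\end{proof}

Theorem~\ref{thm:emp} concerns one estimator and every sample size, while Theorem~\ref{thm:minimax} concerns every estimator and large sample sizes. We do not know whether they have a common strengthening.

\begin{openquestion}
Fix $n\geq3$. If some estimator $T_n$ satisfies \eqref{eq:rate} in place of $\hat b_n$, for all finitely supported $\mu$, must $M$ be NPC?
\end{openquestion}

\section{Beyond non-positive curvature}\label{sec:beyond}

\subsection{Concentration up to a constant}

In applications, it is often enough that $B_n$ be $(L/n)$-Lipschitz for some $L$ independent of $n$. This holds in balls of radius less than $\pi/(2\sqrt\kappa)$ in $\CAT(\kappa)$ spaces \cite{BBS,Sch26}, and the proofs go through the following two conditions.

\begin{definition}
The space $M$ satisfies the variance inequality with constant $c>0$ if
$$F_\mu(z)-\sigma^2(\mu)\geq c\,d(z,b(\mu))^2$$
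for all finitely supported $\mu$ and all $z\in M$. It satisfies the quadruple inequality with constant $Q$ if
$$\big|d(x,z)^2-d(y,z)^2-d(x,w)^2+d(y,w)^2\big|\leq2Q\,d(x,y)\,d(z,w),\quad\forall x,y,z,w\in M.$$
\end{definition}

Both conditions turn out to be necessary. Part (ii) below is the known direction \cite{Escande,BBS,Sch26}, which we include for completeness.

\begin{theorem}\label{thm:const}
\begin{enumerate}[(i)]
\item Let $L\geq1$ and assume that $B_n$ is $(L/n)$-Lipschitz for all $n$. Then barycenters are unique, the quadruple inequality holds with $Q=L$, and the variance inequality holds with
$$c=\int_0^{1/L}\Big(\frac{1-Lt}{1-t}\Big)^2\diff t\geq\frac1{3L}.$$
\item If the two inequalities hold with constants $c$ and $Q$, then $B_n$ is $(L/n)$-Lipschitz for all $n$, with $L=Q/c$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:subg}, this also describes the spaces in which the sub-Gaussian bound of \cite{BS23} holds up to a constant. For $L=1$, part (i) gives the Euclidean constants $c=Q=1$.

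\begin{proof}
(i) The assumption says that
\begin{equation}\label{eq:W1}
d(b(\mu),b(\mu'))\leq L\,W_1(\mu,\mu')
\end{equation}
for measures with rational weights, where $W_1$ is the Wasserstein distance. By completeness, this restriction of $b$ extends to an $L$-Lipschitz map on all finitely supported measures. Approximating the weights on a fixed support shows that the extension also selects barycenters. We prove the variance inequality for the extension. This implies that barycenters are unique, so that the extension is $b$ itself. We may therefore assume \eqref{eq:W1} for all finitely supported measures.

Fix $\mu$ and $z$, and let $R=d(z,b(\mu))$. For $\lambda\geq0$, let $t=\lambda/(1+\lambda)$ and $w_\lambda=b((1-t)\mu+t\delta_z)$, which minimizes $F_\mu+\lambda d(\cdot,z)^2$. The measure $(1-t)\mu+t\delta_{b(\mu)}$ has barycenter $b(\mu)$, so \eqref{eq:W1} gives $d(w_\lambda,b(\mu))\leq LtR$. The minimum of $F_\mu+\lambda d(\cdot,z)^2$ is at most $F_\mu(z)$ for all $\lambda$. Hence, by \eqref{eq:env},
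$$F_\mu(z)-\sigma^2(\mu)\geq\int_0^\infty d(w_\lambda,z)^2\diff\lambda\geq R^2\int_0^{1/L}(1-Lt)^2\frac{\diff t}{(1-t)^2}.$$

Now fix $x,y,z,w$ and $\lambda>0$, with $t$ as above. Let $\nu_s=(1-s)\delta_z+s\delta_w$ and $h=d(w,\cdot)^2-d(z,\cdot)^2$. The minimum $U_x(s)$ of $F_{\nu_s}+\lambda d(x,\cdot)^2$ is attained at $u_x(s)=b((1-t)\nu_s+t\delta_x)$. We have $U_x(0)=t\,d(x,z)^2$ and $U_x(1)=t\,d(x,w)^2$. Defining $U_y$ and $u_y$ in the same way, \eqref{eq:env} gives
$$t\big(d(x,w)^2-d(x,z)^2-d(y,w)^2+d(y,z)^2\big)=\int_0^1\big(h(u_x(s))-h(u_y(s))\big)\diff s.$$
By \eqref{eq:W1}, $d(u_x,u_y)\leq Lt\,d(x,y)$, and both points are within $O(t)$ of $b(\nu_s)$, uniformly in $s$. Since $b(\nu_s)$ lies on a geodesic from $z$ to $w$,
\begin{align*}
|h(u_x)-h(u_y)|&\leq d(u_x,u_y)\big(d(w,u_x)+d(w,u_y)+d(z,u_x)+d(z,u_y)\big)\\
&\leq Lt\,d(x,y)\big(2d(z,w)+O(t)\big).
\end{align*}
Dividing by $t$ and letting $t\to0$ gives the quadruple inequality.

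(ii) Let $\mu,\mu'$ be the empirical measures of $(x_i)$ and $(y_i)$, with barycenters $u,u'$. Adding the two variance inequalities and then using the quadruple inequality,
$$2c\,d(u,u')^2\leq(F_\mu-F_{\mu'})(u')-(F_\mu-F_{\mu'})(u)\leq\frac{2Q}{n}\,d(u,u')\sum_{i=1}^nd(x_i,y_i),$$
which is the claim.
\end{proof}

\subsection{An example: Banach spaces}

Strictly convex Banach spaces are the basic examples of Busemann spaces. In most of them, \eqref{eq:Lip} does not even hold up to a constant.

\begin{corollary}
Let $M$ be a reflexive Banach space. There is $L$ such that $B_n$ is $(L/n)$-Lipschitz for all $n$ if and only if there are $c,Q>0$ such that
\begin{equation}\label{eq:banach}
c\|v\|^2\leq\tfrac12\|u+v\|^2+\tfrac12\|u-v\|^2-\|u\|^2\leq Q\|v\|^2,\quad\forall u,v\in M.
\end{equation}
In that case, $M$ is isomorphic to a Hilbert space. No such $L$ exists for $\R^2$ with the $\ell^p$ norm, unless $p=2$.
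\end{corollary}

\begin{proof}
Assume that $L$ exists and apply Theorem~\ref{thm:const}. The lower bound in \eqref{eq:banach} is the variance inequality for $\frac12(\delta_u+\delta_{-u})$. The upper bound is the quadruple inequality for $(x,y,z,w)=(u+v,u,0,v)$.

Conversely, assume \eqref{eq:banach}, restrict $\|\cdot\|^2$ to a finite dimensional subspace and mollify it. The resulting Hessians $A$ satisfy $2c\|v\|^2\leq A(v,v)\leq2Q\|v\|^2$, hence $|A(v,v')|\leq2Q\|v\|\|v'\|$. Integrate these bounds and remove the mollification. The last one gives the quadruple inequality. The first one shows that each $F_\mu$ is $2c$-strongly convex, which gives the variance inequality. So part (ii) of Theorem~\ref{thm:const} applies.

Iterating \eqref{eq:banach} over random signs shows that $M$ has type $2$ and cotype $2$, and such a space is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwapien}. Finally, for the $\ell^p$ norm, take $u=(1,0)$ and $v=(0,t)$ with $t\downarrow0$. The middle term of \eqref{eq:banach} is equivalent to $\frac2pt^p$ if $p<\infty$, and it vanishes if $p=\infty$. It is of order $t^2$ only when $p=2$.
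\end{proof}

\end{document}
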